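\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=1.25in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}_r}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\hs}{\hat{\bm{s}}}
\newcommand{\hg}{\hat{\bm{g}}}
\newcommand{\ginc}{\gamma_{\textnormal{inc}}}
\newcommand{\gdec}{\gamma_{\textnormal{dec}}}

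\begin{document}
\title{A note on the limits of Johnson--Lindenstrauss transforms in second-order random subspace methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, how accurate a general Johnson--Lindenstrauss transform (JLT) must be in the second-order random subspace method of [Cartis \& Roberts, \emph{Opt.~Meth.~\& Softw.} (2026)].
For Hessians of rank at most $r$ and norm at most $1$, accuracy $\epsilon$, and a small JLT failure probability $e^{-\ell}$ with $\ell\leq r$, the critical distortion is $\alpha_*=\max(\sqrt{\epsilon\ell/r},\ell/r)$.
Under the usual model and step assumptions, every JLT with distortion $\alpha_*/18$ gives an $\bigO(\epsilon^{-3})$ iteration bound.
We construct a JLT with distortion $150\alpha_*$, and an objective, for which the method with Taylor or central-difference models and exact subproblem solves needs $\exp(\Omega(\min(r,\epsilon^{-1})))$ iterations.
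This holds with high probability from every starting point in a ball of radius $\Omega(\epsilon^{-1})$.
Hence the subspace dimension $\epsilon^{-1}r\log r$ in [Cartis \& Roberts, arXiv:2608.17307] can be lowered to $\epsilon^{-1}r$, but no further for general JLTs when $\epsilon r\geq\ell$.
For a start at a saddle point, we prove a similar lower bound for every oblivious ensemble with one nonzero per column.
\end{abstract}

\textbf{Keywords:} derivative-free optimization, randomized subspaces, saddle points, complexity lower bounds.
\\

\textbf{Mathematics Subject Classification:} 65K05, 90C56, 90C60

\section{Introduction}
In \cite{CR26}, Cartis \& Roberts extended their random subspace model-based derivative-free method \cite{CR23} so that it finds approximate second-order critical points.
Each iteration takes a trust-region step in a $p$-dimensional subspace of $\R^n$ generated by a Johnson--Lindenstrauss transform (JLT).
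We call a random matrix $S\in\R^{p\times n}$ an \emph{$(\alpha,\delta)$-JLT} if
\begin{align}
    \Prob{\left|\,\|S\bx\|^2-\|\bx\|^2\right|>\alpha\|\bx\|^2}\leq\delta\qquad\text{for each }\bx\in\R^n. \label{eq_jlt}
\end{align}
Gaussian matrices achieve this with $p=\bigO(\alpha^{-2}\log(1/\delta))$, which is the optimal size for large $n$ \cite{KMN11}.

In a recent note \cite{CRnote}, the same authors showed that rescaling the JLT improves the dependence of the complexity bound on $n$.
Their second-order result allows any JLT, but asks for $\alpha^2=\bigO(\epsilon/r)$, where $\epsilon$ is the target accuracy and $r$ is the rank of the Hessian.
This leads to subspaces of dimension $p\sim\epsilon^{-1}r\log r$.
As an iteration costs $\bigO(p^2)$ evaluations, it is this value of $p$ that limits the gain over full-space methods.
For Gaussian matrices the condition can be relaxed to $p\sim\epsilon^{-1}r$; see \cite[Section 3.1]{CR26}, which builds on \cite{CST25}.

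The closest negative results do not say whether the factor $\epsilon^{-1}$ is ever needed.
Lucchi, Orvieto \& Solomou \cite{LOS21} show that a uniformly random direction is exponentially unlikely to give descent at a saddle with a single negative eigenvalue.
Needell, Swartworth \& Woodruff \cite{NSW22} use the spectrum $(-\lambda,1,\ldots,1)$, as we do, to bound the number of non-adaptive queries needed to certify negative curvature.
Such bounds apply to Gaussian subspaces, so they cannot force $p$ above $\bigO(r)$ (Remark~\ref{rem_ensembles}).
They also concern a single point, whereas a method started near a saddle may drift away from it without ever seeing negative curvature.

We show that there is a threshold at the distortion
\begin{align}
    \alpha_*:=\max\left(\sqrt{\frac{\epsilon\ell}{r}},\ \frac{\ell}{r}\right),\qquad\text{where}\quad\ell:=\min(\log(1/\delta),r). \label{eq_threshold}
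\end{align}
For JLTs of optimal size with $\delta\geq e^{-r}$, it corresponds to the subspace dimension
\begin{align}
    p_*:=\alpha_*^{-2}\ell=\min(\epsilon^{-1}r,\ r^2/\ell).
\end{align}
If $\delta$ is small, the complexity bound of \cite{CRnote} extends to every JLT with $\alpha\leq\alpha_*/18$ and the usual norm bound (Corollary~\ref{cor_upper}).
Our main result, Theorem~\ref{thm_main}, gives a JLT with $\alpha=150\alpha_*$ and $\Theta(p_*)$ rows for which the complexity is exponential in $\min(r,\epsilon^{-1})$, from every starting point in a large ball.
It applies to Taylor and central-difference models with exact subproblem solves, and neither rescaling nor a random start in the ball avoids it.
For arbitrary models and descent steps, we give lower bounds from a start at a saddle point.
These cover the same construction (Theorem~\ref{thm_saddle}) and all oblivious ensembles with one nonzero per column (Theorem~\ref{thm_hashing}).

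Our objective contains a chain of saddles with geometrically increasing escape times.
This mechanism was used for gradient descent by Du et al.~\cite{Du17} (see also \cite{Zuo20}), and we track it with a product of amplitudes, as May \& Leonard \cite{ML75} did for heteroclinic cycles.
A full-space second-order method would see the negative curvature and leave each saddle.
The new ingredient is a JLT that hides this curvature at every iteration, and whose own randomness does not push the iterates off the chain.

\section{Complexity Upper Bound}
Let $r\leq n$ and $\epsilon\in(0,1]$.
We write $\F$ for the set of twice continuously differentiable $f:\R^n\to\R$ with $f(\bm{0})-\inf f\leq2$ whose Hessian is $1$-Lipschitz and everywhere has norm at most $1$ and rank at most $r$.\footnote{If the Hessian norm is bounded by $M$, then $\epsilon$ should be replaced by $\epsilon/M$ in \eqref{eq_threshold}.}

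We first recall \cite[Algorithm 2]{CR26}.
Iteration $k$ draws $P_k\in\R^{n\times p}$, sets $Q_k=\beta P_k$ for a scaling $\beta>0$, and builds a model
\begin{align}
    \varphi_k(\hs):=f(\bx_k+Q_k\hs)\ \approx\ \hat m_k(\hs):=f(\bx_k)+\hg_k^T\hs+\tfrac12\hs^T\hat H_k\hs.
\end{align}
It then computes a step with $\|\hs_k\|\leq\Delta_k$.
Let
\begin{align}
    \sigma_k:=\max\left(\|\nabla f(\bx_k)\|,-\lambda_{\min}(\nabla^2f(\bx_k))\right),\qquad K_\epsilon:=\min\{k:\sigma_k\leq\epsilon\},
\end{align}
and let $\hat\sigma_k$ and $\hat\sigma_k^m$ be the same measure for $\varphi_k$ and $\hat m_k$ at $\bm 0$.
The iteration is \emph{successful} if $\hat\sigma_k^m\geq\mu\Delta_k$ and $\varphi_k$ decreases by at least $\eta$ times the decrease in $\hat m_k$.
In that case $\bx_{k+1}=\bx_k+Q_k\hs_k$ and $\Delta_{k+1}=\min(\ginc\Delta_k,\Delta_{\max})$.
Otherwise $\bx_{k+1}=\bx_k$ and $\Delta_{k+1}=\gdec\Delta_k$.
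The parameters satisfy $\mu>0$, $\eta\in(0,1)$, $0<\gdec<1<\ginc$ and $0<\Delta_0\leq\Delta_{\max}$.
The requirements on models and steps in \cite{CR26} are as follows.

\begin{assumption} \label{ass_model}
There are constants $\kappa_d\geq1$ and $\kappa_s>0$ such that, for all $k$:
\begin{enumerate}[label=(\alph*)]
    \item $\|\hat H_k\|\leq\kappa_d$, and $\|\nabla^j(\varphi_k-\hat m_k)(\hs)\|\leq\kappa_d\Delta_k^{3-j}$ for $j=0,1,2$ and $\|\hs\|\leq\Delta_k$; and
    \item $\hat m_k(\bm0)-\hat m_k(\hs_k)\geq\kappa_s\max\left(\|\hg_k\|\min\left(\Delta_k,\frac{\|\hg_k\|}{\max(\|\hat H_k\|,1)}\right),\ -\lambda_{\min}(\hat H_k)\Delta_k^2\right)$.
\end{enumerate}
\end{assumption}

\subsection{Curvature Detection with JLTs}
The analysis in \cite{CR26,CRnote} applies \eqref{eq_jlt} to pairs of Hessian eigenvectors.
We obtain more by applying it to random test vectors, a device used in \cite{KMN11} to bound the size of JLTs from below.

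\begin{lemma} \label{lem_gram}
Let $S$ be an $(\alpha,\delta)$-JLT, let $U\in\R^{n\times r}$ have orthonormal columns, and set $X:=U^TS^TSU-I$.
For each unit vector $\bv\in\R^r$,
\begin{align}
    \Prob{\|X\bv\|>3\alpha\sqrt{r/\ell}}\leq16\delta^{3/4},\qquad\text{and}\qquad\Prob{\|X\|>9\alpha r/\ell}\leq128\delta^{1/2}.
\end{align}
\end{lemma}
\begin{proof}
Let $t:=\frac13\sqrt{\ell/r}$ and $q:=\delta^{1/4}/8$.
Take $\bu=\bm g/\|\bm g\|$, with $\bm g\sim N(\bm0,I_r)$ independent of $S$.
For $y\geq0$ we have $\Prob{|g_1|\geq y}\geq\sqrt{2/\pi}\,e^{-(y+1)^2/2}\geq e^{-y^2}/4$.
Independently, $\sum_{i>1}g_i^2\leq2r$ with probability at least $1/2$.
If both events occur for $y^2=\ell/4$, then $u_1^2\geq\ell/(\ell+8r)\geq t^2$.
By rotational invariance,
\begin{align}
    \Prob{|\bu^T\bw|\geq t\|\bw\|}\geq q\qquad\text{for each }\bw\in\R^r. \label{eq_anti}
\end{align}
Applying \eqref{eq_jlt} to $U(\bu\pm\bv)$ gives $\Prob{|\bu^TX\bv|>\alpha}\leq2\delta$.
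Conditioning on $S$ and using \eqref{eq_anti}, this probability is at least $q\,\Prob{\|X\bv\|>\alpha/t}$, which proves the first bound.

The first bound remains true with $\bu$ in place of $\bv$.
Also $\|X\bu\|\geq\|X\|\,|\bu^T\bw|$, where $\bw$ is a unit eigenvector of $X$ for an eigenvalue of largest modulus.
So \eqref{eq_anti} gives $q\,\Prob{\|X\|>\alpha/t^2}\leq2\delta/q$, which is the second bound.
\end{proof}

\begin{theorem} \label{thm_detect}
Let $f\in\F$ and fix $\bx_k$ with $\sigma_k\geq\epsilon$.
Suppose $Q_k=\beta S^T$, where $\beta\in(0,1]$ and $S$ is an $(\alpha,\delta)$-JLT with $\alpha\leq\alpha_*/18$.
Then $\hat\sigma_k\geq\beta^2\sigma_k/2$ with probability at least $1-128\delta^{1/2}$.
\end{theorem}
\begin{proof}
It suffices to take $\beta=1$.
If $\sigma_k=\|\nabla f(\bx_k)\|$, the claim follows from \eqref{eq_jlt}, because $\alpha_*\leq1$.
Otherwise write $H:=\nabla^2f(\bx_k)=UBU^T$, with $U$ as in Lemma~\ref{lem_gram} and $\|B\|\leq1$.
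Let $\bv$ be a unit vector with $B\bv=-\sigma_k\bv$, and set $G:=I+X$.

Suppose $\alpha_*=\ell/r$.
With the stated probability $\|X\|\leq1/2$, so $G\succeq I/2$.
Then $\by:=SUG^{-1}\bv$ satisfies $\by^TSHS^T\by=-\sigma_k$ and $\|\by\|^2=\bv^TG^{-1}\bv\leq2$.

Suppose instead that $\alpha_*=\sqrt{\epsilon\ell/r}$.
With the stated probability $\|X\bv\|\leq\sqrt\epsilon/6$.
Then $G\bv=\zeta\bv+\bw$ with $\zeta\geq5/6$, $\bw\perp\bv$ and $\|\bw\|^2\leq\epsilon/36$.
For $\by:=SU\bv$ we have $\|\by\|^2=\zeta$, and so
\[
    \frac{\by^TSHS^T\by}{\|\by\|^2}=\frac{-\sigma_k\zeta^2+\bw^TB\bw}{\zeta}\leq-\frac56\sigma_k+\frac{\epsilon}{30}\leq-\frac{\sigma_k}{2}. \qedhere
\]
\end{proof}

\subsection{Evaluation Complexity}
Theorem~\ref{thm_detect} can take the place of the well-alignment condition in \cite{CR26,CRnote}.
We include the counting argument, which follows those works, for completeness.

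\begin{corollary} \label{cor_upper}
Suppose $f\in\F$ and Assumption~\ref{ass_model} holds.
Let $\beta\in(0,1]$, and let the $P_k^T$ be independent $(\alpha,\delta)$-JLTs with $\alpha\leq\alpha_*/18$ and $\delta\leq\delta_0$.
Then
\begin{align}
    \Prob{K_\epsilon\geq k}\leq e^{-ck}\qquad\text{for all }k\geq C\beta^{-6}\epsilon^{-3}.
\end{align}
Here $\delta_0,c>0$ depend only on $\ginc$ and $\gdec$, and $C$ depends only on $\kappa_d$, $\kappa_s$, $f(\bx_0)-\inf f$ and the algorithm parameters $\mu,\eta,\gdec,\ginc,\Delta_0,\Delta_{\max}$.
\end{corollary}
\begin{proof}
Let $\epsilon':=\beta^2\epsilon/2$, and call iteration $j$ \emph{bad} if $\sigma_j>\epsilon$ and $\hat\sigma_j<\epsilon'$.
By \cite[Lemmas 3.4 \& 3.5]{CR26}, which do not involve well-alignment, $|\hat\sigma_j-\hat\sigma_j^m|\leq\kappa_\sigma\Delta_j$, and iteration $j$ is successful if $\Delta_j\leq c_0\hat\sigma_j^m$.
The constants $\kappa_\sigma,c_0>0$ depend only on $\kappa_d$, $\kappa_s$ and the parameters.
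Set $\bar\Delta:=\epsilon'\min(\Delta_0,(\kappa_\sigma+c_0^{-1})^{-1})$ and $\underline\Delta:=\gdec\bar\Delta/\ginc$.

Suppose $K_\epsilon\geq k$, and let $N$ of the first $k$ iterations be bad.
An unsuccessful iteration with $\Delta_j\leq\bar\Delta$ is bad, so there are at most $N$ of them.
By Assumption~\ref{ass_model} and $\hat\sigma_j^m\geq\mu\Delta_j$, a successful iteration reduces $f$ by $\Omega(\Delta_j^3)$.
So the number of successful iterations with $\Delta_j>\underline\Delta$ is $N'=\bigO(\epsilon'^{-3})$.

To count the others, let $u:=\log\ginc$, $u':=-\log\gdec$ and $y_j:=\log(\Delta_j/(\gdec\bar\Delta))$, so that $y_0>0$.
The positive part of $y_j$ increases only at the $N'$ iterations above, each time by at most $u$.
It drops by $u'$ at each unsuccessful iteration with $\Delta_j>\bar\Delta$, so there are at most $(y_0+uN')/u'$ of these.
The negative part of $y_j$ increases only at bad iterations, by at most $u'$.
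It drops by $u$ at each successful iteration with $\Delta_j\leq\underline\Delta$, so there are at most $u'N/u$ of these.
In total,
\[
    k\leq\bigO(\epsilon'^{-3})+(1+u'/u)N.
\]
Let $q_0:=1/(4+4u'/u)$ and $\delta_0:=(q_0/128)^2$.
By Theorem~\ref{thm_detect} and the Azuma--Hoeffding inequality, $N\leq2q_0k$ except with probability $e^{-2q_0^2k}$.
In that case $k=\bigO(\epsilon'^{-3})$.
\end{proof}

If $\|P_k\|=\bigO(\sqrt{n/p})$, the scaling $\beta=p^{1/6}/\sqrt n$ of \cite{CRnote} allows $\kappa_d=\bigO(1)$ with $\bigO(p^2)$ evaluations per iteration.
We then have $\bigO(p^{-1}n^3\epsilon^{-3})$ iterations and $\bigO(pn^3\epsilon^{-3})$ evaluations.\footnote{The same counts follow by substituting this $\beta$ into \cite[Theorem 3.4]{CRnote}, although \cite[Corollary 3.5]{CRnote} quotes them with an extra factor $p^2$. What is new here is the range of admissible JLTs.}

\begin{remark} \label{rem_ensembles}
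Particular ensembles can do better than $p\sim\epsilon^{-1}r$.
A Gaussian matrix with $p=\bigO(r)$ is a $(1/18,\delta)$-JLT with $\delta=\min(\delta_0,e^{-r})$, for which $\alpha_*=1$.
This is the familiar subspace embedding regime \cite{Woo14}.
A $1$-hashing matrix has one random sign per column, in an independent uniformly random row.
It satisfies $\operatorname{Var}\|S\bx\|^2\leq2\|\bx\|^4/p$, so it is a $(\sqrt{2/(p\delta_0)},\delta_0)$-JLT.
Corollary~\ref{cor_upper} therefore applies to it with $p=\bigO(\min(\epsilon^{-1}r,r^2))$.
\end{remark}

\section{Complexity Lower Bounds}
Throughout this section $r\geq5$ and $e^{-r}\leq\delta\leq1/2$, so $\ell=\log(1/\delta)$.
We have not optimized the constants.

\subsection{Random Subspace Construction}
Let $d:=\lfloor(r-3)/2\rfloor\geq r/6$, and split the variables as
\begin{align}
    \bx=(z,a_1,\bb_1,a_2,\bb_2,\bx'),\qquad z,a_i\in\R,\quad\bb_i\in\R^d,\quad\bx'\in\R^{n-2d-3}.
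\end{align}
Fix $\rho\in(0,1]$.
For a unit vector $\bo\in\R^d$, define a linear map on $\R^{1+d}$ by
\begin{align}
    T_{\bo}(\hat a,\hat\bb):=\left(\hat a,\ (I-\bo\bo^T)\hat\bb+\sqrt\rho\,\hat a\,\bo\right).
\end{align}
In the range of $T_{\bo}$, any move in $a$ drags $\bb$ a short way along $\bo$, and no choice of $\hat\bb$ can undo this.
If $f$ has unit curvature in $\bb$, the drag adds $\rho$ to the curvature seen in $a$.
Our subspaces are generated by
\begin{align}
    P:=\operatorname{diag}(1,\ T_{\bo_1},\ T_{\bo_2},\ \Gamma^T), \label{eq_P}
\end{align}
where $\bo_1,\bo_2$ are independent and uniform on the unit sphere, and $\Gamma$ is any $(\alpha_*,\delta/2)$-JLT acting on $\bx'$.
If $\Gamma$ is Gaussian of optimal size, then $p=\Theta(p_*)$, because $p_*\geq r$.
Also $\|P\|\leq\max(\sqrt2,\|\Gamma\|)$.
We will use the standard bound on spherical caps \cite[Lemma 2.2]{Ball97},
\begin{align}
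    \Prob{|\bo_i^T\bb|>t\|\bb\|}\leq2e^{-dt^2/2}\qquad\text{for }\bb\in\R^d,\ t\geq0. \label{eq_cap}
\end{align}

\begin{lemma} \label{lem_jlt}
If $\rho\leq200\epsilon$, then $P^T$ is a $(150\alpha_*,\delta)$-JLT.
\end{lemma}
\begin{proof}
With $\xi:=\bo^T\bb$ we have $T_{\bo}^T(a,\bb)=(a+\sqrt\rho\,\xi,\ \bb-\xi\bo)$, and so
\[
    \|T_{\bo}^T(a,\bb)\|^2-a^2-\|\bb\|^2=2\sqrt\rho\,a\xi-(1-\rho)\xi^2.
\]
If $|\xi|\leq t\|\bb\|$, this is at most $(\sqrt\rho\,t+t^2)(a^2+\|\bb\|^2)$ in modulus.
Take $t^2=48\ell/r$, so that $\sqrt\rho\,t+t^2\leq150\alpha_*$.
By \eqref{eq_cap}, each of the two blocks violates $|\xi|\leq t\|\bb\|$ with probability at most $2\delta^4\leq\delta/4$.
The block $\Gamma$ fails with probability at most $\delta/2$, and the result follows by summing over blocks.
\end{proof}

We say that a method is a \emph{subspace descent method} if $\bx_{k+1}-\bx_k\in\operatorname{range}(P_k)$, and $f(\bx_{k+1})<f(\bx_k)$ whenever $\bx_{k+1}\neq\bx_k$.
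This includes \cite[Algorithm 2]{CR26} with any models and any scaling.

\begin{theorem} \label{thm_saddle}
Let $2\epsilon\leq\rho\leq1$, and let each $P_k$ have the form \eqref{eq_P}.
There is $f\in\F$ for which every subspace descent method started at $\bx_0=\bm0$ has $K_\epsilon=\infty$.
\end{theorem}
\begin{proof}
Take $f(\bx)=2\epsilon(\cos a_1-1)+\frac12\|\bb_1\|^2$, for which $\sigma_0=2\epsilon$.
On the range of $P_k$ we have $\|\bb_1\|^2\geq\rho a_1^2$, so $f(\bx)\geq(\rho/2-\epsilon)a_1^2\geq0=f(\bm0)$.
Hence the iterate never moves.
\end{proof}

\subsection{Exponential Complexity from a Ball of Starting Points}
Theorem~\ref{thm_saddle} leaves open whether the failure is confined to special starting points.
We now show that it is not, for the following methods.

\begin{assumption} \label{ass_method}
The $P_k$ are independent copies of \eqref{eq_P}, $Q_k=\beta_kP_k$ with $\beta_k>0$, and $\bx_{k+1}\in\{\bx_k,\bx_k+Q_k\hs_k\}$, where:
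\begin{enumerate}[label=(\alph*)]
    \item $[\hg_k]_i=D_i\varphi_k(\bm0)$ and $[\hat H_k]_{ij}=D_iD_j\varphi_k(\bm0)$, where the operators $D_i$ are either the partial derivatives or the central differences
    \[
        D_i\varphi(\hs):=\frac{\varphi(\hs+\frac12\Delta_k\bm e_i)-\varphi(\hs-\frac12\Delta_k\bm e_i)}{\Delta_k};
    \]
    \item $(\hat H_k+\lambda_kI)\hs_k=-\hg_k$ for some $\lambda_k\geq0$, and $\|\hs_k\|\leq\Delta_k\leq1/\beta_k$.
\end{enumerate}
Subject to this, $\beta_k$, $\Delta_k$, $\lambda_k$ and the decision to accept the step may depend in any way on $f$ and $P_0,\ldots,P_k$.
\end{assumption}

The central-difference model uses $\bigO(p^2)$ evaluations in the trust region, and is fully quadratic with constants $\bigO(p\|Q_k\|^3)$, as required in \cite{CRnote}.
Every exact solution of the trust-region subproblem satisfies the equation in (b).
So Assumption~\ref{ass_method} covers \cite[Algorithm 2]{CR26} with these models and steps, for all parameters with $\beta\Delta_{\max}\leq1$.\footnote{Any fixed bound $\beta_k\Delta_k\leq D$ with $D>1$ is handled by using $D^2f(\bx/D)$ in place of $f$. This multiplies $f(\bm0)-\inf f$ by $D^2$ and preserves the other properties.}

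\begin{theorem} \label{thm_main}
There are absolute constants $c,\epsilon_0>0$ with the following property.
Let $\epsilon\leq\epsilon_0$ and $\rho=200\epsilon$, so that $P^T$ is a $(150\alpha_*,\delta)$-JLT.
There is $f\in\F$ such that, for every method satisfying Assumption~\ref{ass_method} and every $\bx_0$ with $\|\bx_0\|\leq1/(800\epsilon)$,
\begin{align}
    \Prob{K_\epsilon>\exp\left(c\min(r,\epsilon^{-1})\right)}\geq1-4e^{-cr}.
\end{align}
\end{theorem}

The objective slopes downwards in $z$, but has a barrier at each multiple of a constant $L$.
The even barriers can be passed only when $|a_1|>1$, and the odd ones only when $|a_2|>1$.
While the method waits for one block $(a_i,\bb_i)$ to grow, the other block shrinks at a faster rate, which lengthens the wait at the next barrier.

To define $f$, let $\theta:=1/100$ and choose the following smooth functions, in order.
None of them depends on $\epsilon$, $r$ or $n$.
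\begin{itemize}
    \item $B_0$ is supported in $[-4,4]$, with $B_0(z)=2z$ on $[-2,2]$.
    \item $\chi$ is even, equals $1$ on $[-R,R]$ and vanishes outside $[-2R,2R]$. We dilate a fixed cutoff, with $R\geq2$ so large that $(\|B_0\|_\infty+\|B_0'\|_\infty)\|\chi''\|_\infty\leq\theta$.
    \item $\phi$ is even, equals $(\frac14+\theta)a^2$ on $[-2R,2R]$, is constant for large $|a|$, and satisfies $-\theta\leq\phi''\leq\frac12+2\theta$. It is obtained by taking $\phi''$ even, with compact support and zero integral.
    \item $\psi(z):=\psi_0(z/L)$, where $\psi_0:\R\to[0,1]$ is $2$-periodic, equals $1$ on $[-\frac18,\frac18]$ and vanishes on $[\frac14,\frac74]$. We take $L\geq32$ so large that $\|\psi'\|_\infty\max(\|\phi\|_\infty,1)\leq\theta$.
    \item $V$ is nonincreasing, with $V(z)=-z$ for $z\leq0$ and $V$ constant for $z\geq1$.
\end{itemize}
With $B(z):=\sum_{j\in\mathbb Z}B_0(z-2jL)$ and $Z:=1/\rho$, we set
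\begin{subequations} \label{eq_f}
\begin{align}
    W(z,a)&:=\tfrac14a^2-\psi(z)\phi(a)+B(z)\chi(a),\\
    F(z,a_1,a_2)&:=V(z-Z)+W(z,a_1)+W(z-L,a_2),\\
    f(\bx)&:=\rho F(z,a_1,a_2)+\tfrac12\|\bb_1\|^2+\tfrac12\|\bb_2\|^2.
\end{align}
\end{subequations}
The function $W$ is even in $a$.
Writing partial derivatives as subscripts, the choices above give
\begin{subequations}
\begin{align}
    &-3\theta\leq W_{aa}\leq\tfrac12+2\theta\quad\text{and}\quad|W_{aaz}|\leq2\theta&&\text{everywhere}, \label{eq_W1}\\
    &W(z,a)=\tfrac14a^2&&\text{if }\operatorname{dist}(z,2L\mathbb Z)\geq L/4, \label{eq_W2}\\
    &W(z,a)=2(z-2jL)-\theta a^2&&\text{if }|z-2jL|\leq2\text{ and }|a|\leq2. \label{eq_W3}
\end{align}
\end{subequations}

\begin{lemma} \label{lem_f}
If $\rho=200\epsilon$ is sufficiently small, the function \eqref{eq_f} belongs to $\F$, and $\sigma_k\geq2\epsilon$ whenever $z_k\leq Z$.
\end{lemma}
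\begin{proof}
The derivative $F_z$, and all second and third derivatives of $F$, are bounded by absolute constants.
Also $F\geq-\bigO(1)$ and $F(\bm0)\leq Z+\bigO(1)$.
Since $f$ depends on only $2d+3\leq r$ variables, $f\in\F$ for small $\rho$.

If $B'(z)\chi(a)\neq0$, then $\psi(z)=1$ and $|a|\leq2R$, so $W_{aa}=-2\theta+B\chi''\leq-\theta$.
Otherwise $|W_z|=|\psi'\phi|\leq\theta$.
Hence, where $z\leq Z$, either $F_{a_ia_i}\leq-\theta$ for some $i$, or $F_z\leq-1+2\theta$.
In both cases $\sigma_k\geq\rho\theta=2\epsilon$.
\end{proof}

We measure the size of each block, and the duration of a step, by
\begin{align}
    \nu_i:=\sqrt\rho\,|a_i|+\tfrac12\|\bb_i\|,\qquad\text{and}\qquad h_k:=\frac{\rho}{\rho+\lambda_k}\in(0,1].
\end{align}

\begin{lemma} \label{lem_step}
Suppose Assumption~\ref{ass_method} holds for \eqref{eq_f}, step $k$ is accepted, and at this iteration
\begin{align}
    |\bo_i^T\bb_i|\leq\|\bb_i\|/8\qquad\text{for }i=1,2. \label{eq_good}
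\end{align}
Then:
\begin{enumerate}[label=(\alph*)]
    \item $\nu_{i,k+1}\leq e^{h_k/12}\nu_{i,k}$ for both $i$, and $\nu_{i,k+1}\leq e^{-h_k/6}\nu_{i,k}$ for at least one $i$;
    \item $|z_{k+1}-z_k|\leq C_1h_k$ for an absolute constant $C_1$; and
    \item if $z_k<jL\leq z_{k+1}$ for an integer $j$ with $jL\leq Z-2$, then $\nu_{i,k}\geq\sqrt\rho$, where $i=1$ for even $j$ and $i=2$ for odd $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replacing $(\hs_k,\Delta_k,\lambda_k)$ by $(\beta_k\hs_k,\beta_k\Delta_k,\lambda_k/\beta_k^2)$ reduces Assumption~\ref{ass_method} to the case $\beta_k=1$.
We always make this normalization, including in the definition of $h_k$.
The step and all sample points then have norm at most $1$.
We drop the index $k$ from the variables, and mark their new values with a plus.
With $\xi_i:=\bo_i^T\bb_i$,
\begin{align}
    \varphi_k(\hs)=\rho F(z+\hat z,a_1+\hat a_1,a_2+\hat a_2)+\frac12\sum_{i=1}^2\left[(\xi_i+\sqrt\rho\,\hat a_i)^2+\|(I-\bo_i\bo_i^T)(\bb_i+\hat\bb_i)\|^2\right].
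\end{align}
Central differences are exact on the quadratic terms, and $D_{a_1}D_{a_2}F=0$.

(a) Fix a block and drop the index $i$; for $i=2$, $W$ is evaluated at $z-L$.
The rows of $(\hat H_k+\lambda I)\hs=-\hg_k$ for $\hat\bb$ and $\hat a$ are
\begin{subequations} \label{eq_rows}
\begin{align}
    (I-\bo\bo^T)(\bb+\hat\bb)+\lambda\hat\bb&=\bm0,\\
    \rho\left(D_aW+\hat z\,D_zD_aW+\hat a\,D_aD_aW\right)+\sqrt\rho\,\xi+(\rho+\lambda)\hat a&=0.
\end{align}
\end{subequations}
Both $D_aW$ and $D_zD_aW$ are odd in $a$, and their derivatives in $a$ are averages of $W_{aa}$ and $W_{aaz}$ respectively.
Also $w':=D_aD_aW$ is an average of $W_{aa}$.
By \eqref{eq_W1} and $|\hat z|\leq1$,
\[
    D_aW+\hat z\,D_zD_aW=wa\quad\text{for some }w\in[-5\theta,\tfrac12+4\theta],\qquad\text{and}\qquad w'\geq-3\theta.
\]
Let $A:=\sqrt\rho\,a$ and $h:=\rho/(\rho(1+w')+\lambda)$, so that $0<h\leq1.04h_k$.
Solving \eqref{eq_rows} gives $\sqrt\rho\,\hat a=-h(wA+\xi)$, and
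\begin{align}
    A^+=(1-hw)A-h\xi,\qquad\bb^+=\frac{\lambda}{1+\lambda}(\bb-\xi\bo)+(1-h)\xi\bo-hwA\bo.
\end{align}
We have $hw<1$ and $|1-h|\leq1-h/2$.
Since $\rho\leq1$, we also have $\lambda/(1+\lambda)\leq1-h_k\leq1-h/2$.
As $\bb-\xi\bo$ is orthogonal to $\bo$, it follows that $\|\bb^+\|\leq(1-h/2)\|\bb\|+h|w||A|$.
Using \eqref{eq_good} to bound $|A^+|$, we get
\begin{align}
    \nu^+\leq\left(1-hw+\tfrac12h|w|\right)|A|+\left(1-\tfrac14h\right)\tfrac12\|\bb\|. \label{eq_nu}
\end{align}
Since $-w+|w|/2\leq7.5\theta$, this gives $\nu^+\leq(1+0.078h_k)\nu\leq e^{h_k/12}\nu$.

One of $z$ and $z-L$ is at distance at least $L/2$ from $2L\mathbb Z$.
For that block \eqref{eq_W2} holds at all sample points, so we may take $w=w'=1/2$.
Then $h\geq2h_k/3$, and \eqref{eq_nu} gives $\nu^+\leq(1-h/4)\nu\leq e^{-h_k/6}\nu$.

(b) The row for $\hat z$ is
\begin{align}
    \lambda\hat z=-\rho\left(D_zF+\hat z\,D_zD_zF+\hat a_1D_zD_{a_1}F+\hat a_2D_zD_{a_2}F\right). \label{eq_zrow}
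\end{align}
The bracket is bounded by an absolute constant and $|\hat z|\leq1$, so $(\rho+\lambda)|\hat z|\leq C_1\rho$.

(c) Here $\hat z>0$ and $|z-jL|\leq1$.
Suppose $|a_i|\leq1$.
Within distance $1$ of $(z,a_1,a_2)$, \eqref{eq_W3} applies to block $i$, \eqref{eq_W2} applies to the other block, and $V'=-1$.
So there $F$ is the sum of $z$ and a function of $(a_1,a_2)$.
Then \eqref{eq_zrow} reads $\lambda\hat z=-\rho$, which contradicts $\lambda\geq0$.
Hence $|a_i|>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Take $f$ from \eqref{eq_f}.
Let $c:=\min(1/1536,\ (\log2)/(800L))$ and $K:=\lfloor\exp(c\min(r,\epsilon^{-1}))\rfloor$, so that $K\leq2^{Z/(4L)}$.
Since $P_k$ is independent of $\bx_k$, \eqref{eq_cap} shows that \eqref{eq_good} holds for all $k<K$ except with probability $4Ke^{-d/128}\leq4e^{-cr}$.
We work on this event.
By Lemma~\ref{lem_f}, it is enough to show that $z_k\leq Z$ for all $k\leq K$.

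Let $t_k\leq k$ be the sum of the durations of the accepted steps before iteration $k$.
As $\|\bx_0\|\leq Z/4$, we have $\nu_{i,0}\leq1/\rho$.
For $k\leq k'\leq K$, Lemma~\ref{lem_step}(a) gives
\begin{align}
    \nu_{1,k}\,\nu_{2,k}\leq\rho^{-2}e^{-t_k/12},\qquad\text{and}\qquad\nu_{i,k'}\leq e^{(t_{k'}-t_k)/12}\,\nu_{i,k}. \label{eq_product}
\end{align}
Suppose $z_k>Z$ for some $k\leq K$.
Consider the integers $j$ with $Z/2\leq jL\leq Z-2$; for small $\epsilon_0$ there are at least $Z/(4L)+1$ of them.
For each, let $k_j<K$ be the first index with $z_{k_j+1}\geq jL$.
By Lemma~\ref{lem_step}(c), one block has size at least $\sqrt\rho$ at iteration $k_j$.
By \eqref{eq_product}, the other block then has size at most $\rho^{-5/2}e^{-t_{k_j}/12}$.
But this other block has size at least $\sqrt\rho$ at iteration $k_{j+1}$, so
\[
    \sqrt\rho\leq\rho^{-5/2}\exp\left(\frac{t_{k_{j+1}}-2t_{k_j}}{12}\right).
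\]
With $\Lambda:=36\log Z$, this says that
\begin{align}
    t_{k_{j+1}}-\Lambda\geq2(t_{k_j}-\Lambda).
\end{align}
For the first $j$, Lemma~\ref{lem_step}(b) gives $t_{k_j}\geq(Z/4-1)/C_1$, which exceeds $\Lambda+1$ for small $\epsilon_0$.
For the last $j$ we therefore have $K>k_j\geq t_{k_j}\geq2^{Z/(4L)}$, a contradiction.
\end{proof}

For example, take $r=\lceil\epsilon^{-2}\rceil$ and $\delta=1/r$.
Then \eqref{eq_P} has distortion $\bigO(\sqrt{\epsilon\log r/r})$ and $p=\Theta(\epsilon^{-1}r)$, and the method needs $\exp(\Omega(\epsilon^{-1}))$ iterations.
By Corollary~\ref{cor_upper}, \cite[Algorithm 2]{CR26} with the same models and steps has polynomial complexity on the same problem for any JLT with the usual norm bound whose distortion is smaller by a constant factor.

\begin{remark}
Like the example in \cite{Du17}, Theorem~\ref{thm_main} is a statement about exact arithmetic.
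Its proof uses the symmetry of central differences.
It does not cover added perturbations or asymmetric interpolation sets, whose errors could enlarge the smaller block.
\end{remark}

\subsection{Hashing Matrices}
The ensemble \eqref{eq_P} was designed to fail, but the dimension $\epsilon^{-1}r$ is also needed by standard ones.
The next result covers $1$-hashing, as well as the stable $1$-hashing and sampling matrices of \cite[Section 3]{CFS22}.
It is known that collisions prevent such matrices from being subspace embeddings unless $p=\Omega(r^2)$ \cite{NN13}.
One collision need not hide negative curvature, but we show that $2\epsilon r$ suitably signed collisions do.

\begin{theorem} \label{thm_hashing}
Suppose $r\leq p\leq\min(n/2,\ r/(256\epsilon))$.
Let $P_0^T,P_1^T,\ldots\in\R^{p\times n}$ have at most one nonzero per column, and any joint distribution that does not depend on the objective.
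There is $f\in\F$ for which every subspace descent method started at $\bx_0=\bm0$ satisfies
\begin{align}
    \Prob{K_\epsilon>e^{r^2/(1024p)}}\geq1-2e^{-r^2/(1024p)}.
\end{align}
\end{theorem}
\begin{proof}
We choose $f$ at random.
For $i\leq2p$, independently let $y_i$ take each of the values $\pm1$ with probability $r/(8p)$, and be zero otherwise.
Let $y_i=0$ for $i>2p$, and let $J$ be the support of $\by$.
Since $\mathbb E|J|=r/2$, Chebyshev's inequality gives $1\leq|J|\leq r$ with probability at least $1/2$.
On this event, set $\bv:=\by/\sqrt{|J|}$ and
\begin{align}
    f(\bx):=\tfrac12\|\bx_J\|^2-\tfrac12(\bv^T\bx)^2+2\epsilon\left(\cos(\bv^T\bx)-1\right),
\end{align}
where $\bx_J$ contains the entries of $\bx$ indexed by $J$.
Then $f\in\F$ and $\sigma_0=2\epsilon$.

Fix a realization $P$ of $P_k$.
Assign each row $i\leq2p$ to the column containing its nonzero entry $\pi_i$; assign zero rows to the first column, with $\pi_i=0$.
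Pairing rows within each column leaves at most $p$ unpaired, so we obtain at least $p/2$ disjoint pairs.
Call a pair $(i,j)$ \emph{opposed} if $i,j\in J$ and $y_iy_j\pi_i\pi_j\leq0$.
Pairs are opposed independently, each with probability at least $r^2/(32p^2)$.
By the Chernoff bound, their number $m$ satisfies $m\geq r^2/(128p)\geq2\epsilon r$, except with probability $e^{-r^2/(512p)}$.

Suppose this holds and $1\leq|J|\leq r$, and let $\bx\in\operatorname{range}(P)$.
As $f$ is even, we may assume $\bv^T\bx\geq0$.
Each opposed pair has $(y_ix_i)(y_jx_j)\leq0$, so at least $m$ terms of $\sum_{i\in J}y_ix_i$ are nonpositive.
Applying Cauchy--Schwarz to the remaining terms gives
\[
    (\bv^T\bx)^2\leq(1-m/|J|)\|\bx_J\|^2\leq(1-2\epsilon)\|\bx_J\|^2.
\]
Hence $f(\bx)\geq\frac12\|\bx_J\|^2-\frac12(1+2\epsilon)(\bv^T\bx)^2\geq0$, and no step can be taken from $\bm0$.

Let $K:=\lfloor e^{r^2/(1024p)}\rfloor$.
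Conditional on $1\leq|J|\leq r$, the probability that $f$ is negative somewhere on the range of one of $P_0,\ldots,P_{K-1}$ is at most $2Ke^{-r^2/(512p)}$.
The same bound therefore holds for some fixed $\by$ with $1\leq|J|\leq r$, and outside this event $\bx_0=\cdots=\bx_K=\bm0$.
\end{proof}

The exponent in Theorem~\ref{thm_hashing} is at least $\epsilon r/4$.
Together with Remark~\ref{rem_ensembles}, this shows that $p\sim\epsilon^{-1}r$ is the correct subspace dimension for $1$-hashing when $n\geq\epsilon^{-1}r$ and $\epsilon r\gg\log(n/\epsilon)$.

\section{Conclusion}
The JLT property guarantees the second-order complexity bound of \cite{CRnote} when the distortion is a small multiple of $\alpha_*$, and this is sharp up to a constant factor.
For $\epsilon r\geq\ell$, the logarithm can thus be removed from the subspace dimension $\epsilon^{-1}r\log r$, but the factor $\epsilon^{-1}r$ cannot be reduced for general JLTs.
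Beyond the threshold, the complexity with Taylor or central-difference models and exact subproblem solves can be exponential from a whole ball of starting points.
Smaller subspaces are possible, as the Gaussian ensemble shows, but they require a stronger embedding property and cannot be obtained by rescaling.

\end{document}
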